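\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\scshape\centering}{\thesection.}{0.5em}{}
\titleformat*{\subsection}{\itshape}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\pred}{pred}
\newcommand{\defeq}{\coloneqq}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
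\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{(#1,#2)}

\title{\bf A Short Convergence Proof for Trust-Region Methods\\
with Relative Primal--Dual Gap Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Antil's convergence and complexity results for a
trust-region method whose proximal-gradient steps are certified by a relative
primal--dual gap. The algorithm and the hypotheses are unchanged. A certified
step decreases the quadratic model by at least the optimal decrease of the exact
proximal subproblem. One scaling inequality for this optimal decrease then gives
both the finiteness of the Cauchy search and the Cauchy estimate, with a better
constant. The usual count bounds the number of outer trials by
$O(\varepsilon^{-2})$. The same count and a telescoping inequality show that the
stationarity measure tends to zero along the whole sequence. The proof uses no
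approximate subgradients, no monotonicity or limit theorem for proximal step
lengths, and no analysis of excursions of the iterates.
\end{abstract}

{\small\emph{Keywords:} trust-region methods; composite optimization; duality
gap; inexact proximal steps; worst-case complexity.}

\section{Introduction}
\label{sec:introduction}
Consider the composite problem
\begin{equation}\label{eq:problem}
 \min_{w\in W}F(w)\defeq f(w)+R(Tw),
\end{equation}
in which $T$ is a bounded linear map from a real Hilbert space $W$ into a real
Banach space $X$, the function $f$ is smooth but possibly nonconvex, and $R$ is
convex. The proximal map of $R\circ T$ usually has to be approximated by an inner
iteration. Antil \cite{Antil} stops that iteration as soon as the step $s$ and
the primal--dual gap $\G$ of the subproblem with proximal parameter $t$ satisfy
\[
 \G\le\frac{\sigma^2}{2t}\norm{s}^2,\qquad 0<\sigma<1.
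\]
The main result of \cite{Antil}, stated there as Theorems~4.2, 4.6, and~4.7, has
three parts. The Cauchy search built on this test is finite and gives sufficient
decrease. The stationarity measure $\chi$ tends to zero along the trust-region
iterates $w^k$. A point with $\chi\le\varepsilon$ is certified within
$O(\varepsilon^{-2})$ outer trials.

The proof in \cite{Antil} works with lengths of steps. It splits the gap into a
residual and a Fenchel defect, and obtains descent from an approximate
subgradient inequality and a weighted Young inequality. It then compares steps at
different parameters by quoting a monotonicity lemma
\cite[Lemma~2]{BaraldiKouri} and a limit theorem for the proximal path.
Convergence is proved separately from complexity, by three contradiction
arguments: infinitely many trials are accepted, $\liminf\chi(w^k)=0$, and
$\limsup\chi(w^k)=0$.

We work with the optimal decrease $E(t)$ of the exact proximal subproblem. For
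the parameters used by the algorithm, weak duality shows directly that the
predicted reduction of a certified step satisfies
\begin{equation}\label{eq:key1}
 \pred(s)\ge E(t).
\end{equation}
The right side involves neither the inner solver nor the model Hessian. A single
lower bound for it, applied twice, gives the entire Cauchy theorem. Our second
observation is that every trial satisfies
\begin{equation}\label{eq:key2}
 \chi(w^k)^2-\chi(w^{k+1})^2\le A\bigl(F(w^k)-F(w^{k+1})\bigr)
\end{equation}
with a fixed constant $A$. Both sides telescope. Convergence therefore follows
from the count of trials that is needed for complexity in any case, and the three
contradiction arguments disappear.

The method, its tests, and the statements being reproved are due to Antil.
Related proximal trust-region methods appear in
\cite{AravkinBaraldiOrban,BaraldiKouri,MaiaBaraldiKouri}, and the relative error
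condition goes back to Solodov and Svaiter \cite{SolodovSvaiter}. The quantity
$E(t)$ is well known: it is the difference between $F$ and the forward--backward
envelope of Patrinos and Bemporad \cite{PatrinosBemporad}. The monotonicity of
$E(t)/t$, which we rederive in one line, is a lemma of Karimi, Nutini, and
Schmidt \cite[Appendix~E]{KarimiNutiniSchmidt}. Aravkin, Baraldi, and Orban
\cite{AravkinBaraldiOrban} measure stationarity by a radius-constrained version
of $E(t)$. Bonettini et al.\ \cite{BonettiniEtAl} and Lee and Wright
\cite{LeeWright} judge inexact steps by the fraction of the optimal decrease that
they attain, and \eqref{eq:key1} is in the same spirit.

Our count of trials is the standard one
\cite{GrattonSartenaerToint,CartisGouldToint}, also used in \cite{Antil}. The
passage from a limit inferior to a limit is classically made by following the
iterates between two levels of the stationarity measure
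\cite[Theorem~6.4.6]{ConnGouldToint}, or until they leave a ball
\cite{ShultzSchnabelByrd}, \cite[Theorem~4.6]{NocedalWright}. The recent account
of Rieussec and Bastin \cite[Theorem~2.4]{RieussecBastin} relies on these proofs.
For smooth problems, the ball argument already gives an estimate of the form
\eqref{eq:last_iterate} below. Inequality \eqref{eq:key2} reaches that estimate
by examining one step at a time. Curtis, Lubberts, and Robinson
\cite{CurtisLubbertsRobinson} also obtain a concise proof of the full limit, but
for a different algorithm, whose radius is tied to the gradient norm.

\paragraph{Scope.}
Theorems~\ref{thm:cauchy}, \ref{thm:global}, and~\ref{thm:complexity} contain
Theorems~4.2, 4.6, and~4.7 of \cite{Antil}, respectively. In particular, $X$ is
any Banach space, $R$ may take the value $+\infty$, the model Hessians may be
indefinite, and dual solutions need not exist. The only results we quote are the
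textbook properties of the proximal map listed in Section~\ref{sec:setting}. As
in the original theorems, an inner procedure with vanishing gaps is a hypothesis.
The particular inner solver and the control application in \cite{Antil} are
separate results, which we do not revisit.

\section{Problem setting}
\label{sec:setting}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of
$W$, and regard gradients and subgradients on $W$ as elements of $W$. Put
$\varphi\defeq R\circ T$. The following hypotheses hold throughout.

\begin{assumption}\label{ass:basic}
The regularizer $R:X\to(-\infty,+\infty]$ is convex and lower semicontinuous, and
$\dom\varphi$ is nonempty. The function $f:W\to\R$ has a Fr\'echet gradient that
is Lipschitz on $W$ with constant $L_f\ge0$. There is $F_{\rm low}\in\R$ with
$F\ge F_{\rm low}$.
\end{assumption}

Thus $\varphi$ is proper, convex, and lower semicontinuous. For $q\in W$ and
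$t>0$, the function
\[
 \Psi_{q,t}(y)\defeq\frac1{2t}\norm{y-q}^2+\varphi(y)
\]
has a unique minimizer $y=\prox_{t\varphi}(q)$, characterized by
$(q-y)/t\in\partial\varphi(y)$, and the map $\prox_{t\varphi}$ is nonexpansive
\cite[Propositions~12.15, 16.44, and~12.28]{BauschkeCombettes}. Fix $\tau>0$, and
define the exact step and the stationarity measure at $w\in W$ by
\[
 p(w;t)\defeq\prox_{t\varphi}\bigl(w-t\nabla f(w)\bigr)-w,
 \qquad \chi(w)\defeq\frac{\norm{p(w;\tau)}}{\tau}.
\]
By the characterization, $\chi(w)=0$ exactly when $w$ is \emph{stationary}, that
is, $w\in\dom\varphi$ and $-\nabla f(w)\in\partial\varphi(w)$. By nonexpansiveness
and the triangle inequality, $\chi$ is Lipschitz on $W$ with constant
$L_\chi\defeq2/\tau+L_f$.

When a point $w\in\dom\varphi$ is fixed, we write $p(t)=p(w;t)$ and
$q=w-t\nabla f(w)$, and set
\begin{equation}\label{eq:Q}
\begin{aligned}
 Q_t(s)&\defeq\Psi_{q,t}(w)-\Psi_{q,t}(w+s)
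   =\varphi(w)-\varphi(w+s)-\ip{\nabla f(w)}{s}-\frac{\norm{s}^2}{2t},\\
 E(t)&\defeq\max_{s\in W}Q_t(s)=Q_t(p(t))<\infty.
\end{aligned}
\end{equation}
Since $\Psi_{q,t}$ is strongly convex with modulus $1/t$,
\begin{equation}\label{eq:growth}
 E(t)-Q_t(s)\ge\frac{\norm{s-p(t)}^2}{2t}\qquad(s\in W).
\end{equation}

\begin{lemma}[Scaling of the optimal decrease]\label{lem:scaling}
For $0<t\le r$,
\begin{equation}\label{eq:scaling}
 \frac t2\left(\frac{\norm{p(r)}}{r}\right)^2\le E(t)\le E(r).
\end{equation}
\end{lemma}
\begin{proof}
The upper bound follows from $Q_t\le Q_r$. Let $\theta=t/r\in(0,1]$. Convexity of
$\varphi$ and the identity $\norm{\theta s}^2/t=\theta\norm{s}^2/r$ give
$Q_t(\theta s)\ge\theta Q_r(s)$, so $E(t)\ge\theta E(r)$. Finally,
$E(r)\ge\norm{p(r)}^2/(2r)$ by \eqref{eq:growth} with $s=0$.
\end{proof}

\section{Gap certificate and model decrease}
\label{sec:certificate}
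Fix $w\in\dom\varphi$ and $t>0$. Let $T^*:X^*\to W^*$ be the adjoint of $T$, and
let $R^*(\mu)=\sup_{x\in X}(\pair{\mu}{x}-R(x))$. The dual objective of the
proximal subproblem is
\[
 D_{q,t}(\mu)\defeq\pair{\mu}{Tq}-\frac t2\norm{T^*\mu}_{W^*}^2-R^*(\mu)
 \qquad(\mu\in X^*).
\]

\begin{definition}[Candidates and certificates]\label{def:certificate}
Fix $0<\sigma<1$. A \emph{candidate} at $(w,t)$ is a triple
$(s,\mu,\G)\in W\times X^*\times\R$ with $\Psi_{q,t}(w+s)-D_{q,t}(\mu)\le\G$. The
candidate and its step $s$ are \emph{certified} if
\begin{equation}\label{eq:certificate}
 \G\le\frac{\sigma^2}{2t}\norm{s}^2.
\end{equation}
\end{definition}

The number $\G$ may thus be the gap itself or an upper bound for it. Since $\G$
is finite, every candidate has $w+s\in\dom\varphi$.

\begin{proposition}[A certified step attains the optimal decrease]
\label{prop:certificate}
Every candidate satisfies
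\begin{equation}\label{eq:gap}
 \frac{\norm{s-p(t)}^2}{2t}\le E(t)-Q_t(s)\le\G.
\end{equation}
If it is certified, then
\begin{equation}\label{eq:length}
 \norm{s-p(t)}\le\sigma\norm{s},\qquad\text{so}\qquad
 \norm{p(t)}\ge(1-\sigma)\norm{s},
\end{equation}
and, for every bounded linear $B:W\to W$ with $t\norm{B}\le1-\sigma$,
\begin{equation}\label{eq:dominance}
 \varphi(w)-\varphi(w+s)-\ip{\nabla f(w)}{s}-\tfrac12\ip{Bs}{s}\ge E(t).
\end{equation}
\end{proposition}
\begin{proof}
For every $y\in W$, the definition of $R^*$ and completion of the square give
\[
 \Psi_{q,t}(y)\ge\frac{\norm{y-q}^2}{2t}+\pair{T^*\mu}{y-q}
   +\pair{\mu}{Tq}-R^*(\mu)\ge D_{q,t}(\mu).
\]
Hence $E(t)-Q_t(s)=\Psi_{q,t}(w+s)-\min\Psi_{q,t}\le\G$. With \eqref{eq:growth},
this is \eqref{eq:gap}. Inserting \eqref{eq:certificate} gives
\eqref{eq:length}. The left side of \eqref{eq:dominance} equals
\[
 Q_t(s)+\frac{\norm{s}^2-t\ip{Bs}{s}}{2t}
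 \ge Q_t(s)+\frac{\sigma}{2t}\norm{s}^2\ge Q_t(s)+\G\ge E(t),
\]
where we used $\sigma\ge\sigma^2$, \eqref{eq:certificate}, and \eqref{eq:gap}.
\end{proof}

\begin{remark}[Linear-model decrease]
The descent estimate of \cite[Theorem~3.4]{Antil} is not needed below, but it too
follows from \eqref{eq:gap}. For a certified step, put
$\ell=\varphi(w)-\varphi(w+s)-\ip{\nabla f(w)}{s}$. By \eqref{eq:certificate},
\eqref{eq:gap}, and convexity,
\[
 \ell-\frac{1-\sigma^2}{2t}\norm{s}^2\ge E(t)\ge Q_t\bigl((1-\sigma)s\bigr)
 \ge(1-\sigma)\ell-\frac{(1-\sigma)^2}{2t}\norm{s}^2.
\]
Rearranging gives $\ell\ge(1-\sigma)\norm{s}^2/t$.
\end{remark}

\subsection{The stopping test}
The relative test may never be passed at a stationary point, so the method pairs
it with an absolute test. The short argument in this subsection is that of
\cite[Proposition~3.8]{Antil}.

\begin{assumption}[Inner procedure]\label{ass:oracle}
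At each requested pair $(w,t)$ with $w\in\dom\varphi$ and $t>0$, the inner
procedure generates candidates $(s^j,\mu^j,\G^j)$ with $\G^j\to0$.
\end{assumption}

\begin{algorithm}[Stopping test]\label{alg:test}
Given $w\in\dom\varphi$ and $\varepsilon>0$, run the inner procedure at
$(w,\tau)$. For each candidate, compute
$U\defeq\norm{s}/\tau+\sqrt{2\G/\tau}$. If $U\le\varepsilon$, return
\emph{stop}. If $U>\varepsilon$ and the candidate is certified, return
\emph{continue}. Otherwise take the next candidate.
\end{algorithm}

\begin{proposition}[Finite inner loops]\label{prop:test}
Let Assumption~\ref{ass:oracle} hold. If $p(t)\ne0$, the inner procedure at
$(w,t)$ reaches a certified candidate. Algorithm~\ref{alg:test} is always finite.
The answer \emph{stop} implies $\chi(w)\le\varepsilon$, and the answer
\emph{continue} implies $\chi(w)>c_\sigma\varepsilon$, where
$c_\sigma\defeq(1-\sigma)/(1+\sigma)$.
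\end{proposition}
\begin{proof}
By \eqref{eq:gap}, $s^j\to p(t)$. If $p(t)\ne0$, then \eqref{eq:certificate}
holds for large $j$, because $\G^j\to0$. If $t=\tau$ and $p(\tau)=0$, then
$U\to0$. This proves both finiteness claims. Next, \eqref{eq:gap} gives
$\norm{p(\tau)}\le\norm{s}+\sqrt{2\tau\G}$, that is, $\chi(w)\le U$. When the
answer is \emph{continue}, \eqref{eq:certificate} and \eqref{eq:length} give
$\varepsilon<U\le(1+\sigma)\norm{s}/\tau\le\chi(w)/c_\sigma$.
\end{proof}

\section{Cauchy decrease and convergence of the outer iteration}
\label{sec:outer}
Assumptions~\ref{ass:basic} and~\ref{ass:oracle} are in force in this section.
The data at iteration $k$ are a point $w^k\in\dom\varphi$, a radius $\Delta_k>0$,
a bounded self-adjoint operator $B_k$ on $W$, and a number $b_k\ge\norm{B_k}$,
for example $b_k=\norm{B_k}$. Put $\chi_k\defeq\chi(w^k)$. The reduction
predicted by the quadratic model is
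\[
 \pred_k(s)\defeq\varphi(w^k)-\varphi(w^k+s)-\ip{\nabla f(w^k)}{s}
   -\tfrac12\ip{B_ks}{s}.
\]

\begin{algorithm}[Cauchy search]\label{alg:cauchy}
Fix $0<\zeta<1$, and start from $t=\min\{\tau,(1-\sigma)/(1+b_k)\}$. Run the
inner procedure at $(w^k,t)$ until it yields a certified step $s$. If
$\norm{s}\le\Delta_k$, return $s_k^{\rm C}=s$. Otherwise replace $t$ by $\zeta t$
and repeat.
\end{algorithm}

\begin{theorem}[Cauchy decrease]\label{thm:cauchy}
If $\chi_k>0$, then Algorithm~\ref{alg:cauchy} makes finitely many inner
iterations and reductions of $t$. Moreover, $w^k+s_k^{\rm C}\in\dom\varphi$ and
\begin{equation}\label{eq:cauchy}
 \pred_k(s_k^{\rm C})\ge\kappa_{\rm C}\chi_k
 \min\left\{\frac{\chi_k}{1+b_k},\Delta_k\right\},
 \qquad\kappa_{\rm C}\defeq\tfrac12\min\{\tau,\zeta(1-\sigma)\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $w=w^k$. For each parameter $t$ of the search, Lemma~\ref{lem:scaling} with
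$r=\tau$ gives
\begin{equation}\label{eq:first}
 E(t)\ge\frac t2\chi_k^2>0.
\end{equation}
Since $Q_t(0)=0$, we have $p(t)\ne0$, and each inner loop is finite by
Proposition~\ref{prop:test}. If $t$ results from a reduction, the certified step
at $r=t/\zeta$ was longer than $\Delta_k$. Then
$\norm{p(r)}\ge(1-\sigma)\Delta_k$ by \eqref{eq:length}, and the same lemma gives
\begin{equation}\label{eq:second}
 E(\tau)\ge E(t)\ge\frac1{2t}\bigl(\zeta(1-\sigma)\Delta_k\bigr)^2.
\end{equation}
This bounds $t$ away from zero, so there are finitely many reductions.

At the final parameter $t$, the step is certified and $t\norm{B_k}\le1-\sigma$.
Thus $w^k+s_k^{\rm C}\in\dom\varphi$, and $\pred_k(s_k^{\rm C})\ge E(t)$ by
\eqref{eq:dominance}. If no reduction occurred, then
$t\ge2\kappa_{\rm C}/(1+b_k)$, and \eqref{eq:first} gives
$E(t)\ge\kappa_{\rm C}\chi_k^2/(1+b_k)$. Otherwise the geometric mean of the
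lower bounds in \eqref{eq:first} and \eqref{eq:second} gives
$E(t)\ge\frac12\zeta(1-\sigma)\chi_k\Delta_k\ge\kappa_{\rm C}\chi_k\Delta_k$.
\end{proof}

The constant $\kappa_{\rm C}$ exceeds the one in \cite[Theorem~4.2]{Antil} by the
factor $(1+\sigma)^2/(1-\sigma)$.

\begin{algorithm}[Outer iteration]\label{alg:outer}
The inputs are $w^0\in\dom\varphi$, $\varepsilon>0$,
$0<\Delta_0\le\Delta_{\max}<\infty$, $0<\nu\le1$, $0<\eta_1<\eta_2<1$, and
$0<\gamma_c<1<\gamma_e$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:test} at $w^k$. If it answers \emph{stop}, return
$w^k$.
\item Select $B_k$ and $b_k$, and run Algorithm~\ref{alg:cauchy}. Take
$d_k=s_k^{\rm C}$, or any other step, found with finite work, such that
$\norm{d_k}\le\Delta_k$, $w^k+d_k\in\dom\varphi$, and
$\pred_k(d_k)\ge\nu\pred_k(s_k^{\rm C})$.
\item With $\rho_k=[F(w^k)-F(w^k+d_k)]/\pred_k(d_k)$, set
\[
 (w^{k+1},\Delta_{k+1})=
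 \begin{cases}
  (w^k,\ \gamma_c\Delta_k),&\rho_k<\eta_1,\\
  (w^k+d_k,\ \Delta_k),&\eta_1\le\rho_k<\eta_2,\\
  (w^k+d_k,\ \min\{\gamma_e\Delta_k,\Delta_{\max}\}),&\rho_k\ge\eta_2.
 \end{cases}
\]
\end{enumerate}
\end{algorithm}

Steps 2 and 3 form a \emph{trial}, which is \emph{accepted} if $\rho_k\ge\eta_1$
and \emph{rejected} otherwise. From now on, suppose that
$b_k\le b_{\max}<\infty$. By Theorem~\ref{thm:cauchy}, a trial with $\chi_k>0$
satisfies
\begin{equation}\label{eq:pred}
 \pred_k(d_k)\ge\kappa\chi_k\min\{\chi_k,\Delta_k\}>0,
 \qquad\kappa\defeq\frac{\nu\kappa_{\rm C}}{1+b_{\max}}.
\end{equation}
In particular, $\rho_k$ is defined and $F(w^{k+1})\le F(w^k)$.

\subsection{Counting trials}
The next lemma does not involve step~1. It serves both of the remaining theorems.

\begin{lemma}[Number of trials above a level]\label{lem:count}
Let $0<\delta\le1$. If trials $0,\ldots,K-1$ all have $\chi_k\ge\delta$, then
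$K\le C\delta^{-2}$. The constant $C$ depends only on $F(w^0)-F_{\rm low}$,
$L_f$, $b_{\max}$, $\Delta_0$, $\kappa$, $\eta_1$, $\gamma_c$, and $\gamma_e$.
\end{lemma}
\begin{proof}
By the definition of $\rho_k$ and the Lipschitz continuity of $\nabla f$,
\[
\begin{aligned}
 (1-\rho_k)\pred_k(d_k)
 &=f(w^k+d_k)-f(w^k)-\ip{\nabla f(w^k)}{d_k}-\tfrac12\ip{B_kd_k}{d_k}\\
 &\le\tfrac12(L_f+b_{\max})\Delta_k^2.
\end{aligned}
\]
At a rejected trial with $\Delta_k\le\chi_k$, the left side is at least
$(1-\eta_1)\kappa\chi_k\Delta_k$ by \eqref{eq:pred}. Every rejected trial
therefore has
\[
 \Delta_k\ge c\chi_k\ge c\delta,\qquad
 c\defeq\min\left\{1,\frac{2(1-\eta_1)\kappa}{1+L_f+b_{\max}}\right\}.
\]
Only rejections shrink the radius, so $\Delta_k\ge c_0\delta$ for $0\le k\le K$,
where $c_0\defeq\min\{\Delta_0,\gamma_cc\}<1$. By \eqref{eq:pred}, each accepted
trial then lowers $F$ by at least $\eta_1\kappa c_0\delta^2$. If $N$ of the $K$
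trials are accepted, this fact and the radius update give
\[
 N\le\frac{F(w^0)-F_{\rm low}}{\eta_1\kappa c_0\delta^2},
 \qquad c_0\delta\le\Delta_K\le\Delta_0\gamma_e^N\gamma_c^{K-N}.
\]
The second relation implies
\[
 K\log(1/\gamma_c)\le N\log(\gamma_e/\gamma_c)+\log(\Delta_0/c_0)+\log(1/\delta).
\]
Since $\delta\le1$, each term on the right is at most a constant times
$\delta^{-2}$.
\end{proof}

\subsection{Convergence of the stationarity measure}

\begin{theorem}[Global convergence]\label{thm:global}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold, and let
$b_k\le b_{\max}$. Suppose that Algorithm~\ref{alg:outer}, with step~1 omitted,
generates an infinite sequence with $\chi_k>0$ for all $k$. Then $\chi_k\to0$.
More precisely, $F(w^k)$ decreases to a finite limit $F_\infty$, and
\begin{equation}\label{eq:last_iterate}
 \chi_k^2\le A\bigl(F(w^k)-F_\infty\bigr)\quad\text{for all }k,
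 \qquad A\defeq\frac{2\max\{1,L_\chi\}}{\eta_1\kappa}.
\end{equation}
All strong accumulation points of $(w^k)$ are stationary. If $W$ is finite
dimensional and $(w^k)$ is bounded, at least one such point exists.
\end{theorem}
\begin{proof}
The values $F(w^k)$ are nonincreasing and bounded below, so $F_\infty$ exists.
Since $\chi$ is nonnegative and Lipschitz,
$\chi_k-\chi_{k+1}\le\min\{\chi_k,L_\chi\Delta_k\}$. At an accepted trial,
\eqref{eq:pred} and $\rho_k\ge\eta_1$ therefore give
\[
 \chi_k^2-\chi_{k+1}^2\le2\chi_k(\chi_k-\chi_{k+1})
 \le2\chi_k\min\{\chi_k,L_\chi\Delta_k\}
 \le A\bigl(F(w^k)-F(w^{k+1})\bigr).
\]
At a rejected trial, the first and last expressions are both zero. Summing over
the trials $k,\ldots,j-1$ yields
\[
 \chi_k^2\le\chi_j^2+A\bigl(F(w^k)-F_\infty\bigr)\qquad(j>k).
\]
Lemma~\ref{lem:count} gives $\inf_j\chi_j=0$. As $\chi_0,\ldots,\chi_k$ are
positive, also $\inf_{j>k}\chi_j=0$. This proves \eqref{eq:last_iterate}, and
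hence $\chi_k\to0$. By continuity, $\chi$ vanishes at each strong accumulation
point. The last assertion is the Bolzano--Weierstrass theorem.
\end{proof}

\subsection{Termination and outer complexity}

\begin{theorem}[Termination for a positive tolerance]\label{thm:complexity}
Let Assumptions~\ref{ass:basic} and~\ref{ass:oracle} hold, and let
$b_k\le b_{\max}$. Suppose that $b_{\max}$, the initial data, and the parameters
of the algorithms do not depend on $\varepsilon$. For $0<\varepsilon\le1$,
Algorithm~\ref{alg:outer} ends after finitely many inner and outer iterations, at
a point $w$ with $\chi(w)\le\varepsilon$. It makes at most
$Cc_\sigma^{-2}\varepsilon^{-2}$ trials, accepted and rejected together, where
$C$ is independent of $\varepsilon$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:test}, step~1 is finite, and a trial follows it only if
$\chi_k>c_\sigma\varepsilon$. Each such trial is finite by
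Theorem~\ref{thm:cauchy}, and Lemma~\ref{lem:count} with
$\delta=c_\sigma\varepsilon$ bounds their number. Step~1 must therefore
eventually answer \emph{stop}, which implies $\chi(w)\le\varepsilon$.
\end{proof}

As in \cite{Antil}, this bound counts outer trials only.
Assumption~\ref{ass:oracle} prescribes no rate for the inner procedure.

\begin{thebibliography}{99}
\small

\bibitem{Antil}
H.~Antil.
Relative primal--dual gap certificates for operator-composite trust-region
methods. arXiv:2609.27348, 2026.

\bibitem{AravkinBaraldiOrban}
A.~Y. Aravkin, R.~Baraldi, and D.~Orban.
A proximal quasi-Newton trust-region method for nonsmooth regularized
optimization. \emph{SIAM J. Optim.}, 32:900--929, 2022.

\bibitem{BaraldiKouri}
R.~J. Baraldi and D.~P. Kouri.
A proximal trust-region method for nonsmooth optimization with inexact function
and gradient evaluations. \emph{Math. Program.}, 201:559--598, 2023.

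\bibitem{BauschkeCombettes}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem{BonettiniEtAl}
S.~Bonettini, I.~Loris, F.~Porta, and M.~Prato.
Variable metric inexact line-search-based methods for nonsmooth optimization.
\emph{SIAM J. Optim.}, 26:891--921, 2016.

\bibitem{CartisGouldToint}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}.
SIAM, 2022.

\bibitem{ConnGouldToint}
A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint.
\emph{Trust-Region Methods}. SIAM, 2000.

\bibitem{CurtisLubbertsRobinson}
F.~E. Curtis, Z.~Lubberts, and D.~P. Robinson.
Concise complexity analyses for trust region methods.
\emph{Optim. Lett.}, 12:1713--1724, 2018.

\bibitem{GrattonSartenaerToint}
S.~Gratton, A.~Sartenaer, and Ph.~L. Toint.
Recursive trust-region methods for multiscale nonlinear optimization.
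\emph{SIAM J. Optim.}, 19:414--444, 2008.

\bibitem{KarimiNutiniSchmidt}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
Polyak--{\L}ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem{LeeWright}
C.-P. Lee and S.~J. Wright.
Inexact successive quadratic approximation for regularized optimization.
\emph{Comput. Optim. Appl.}, 72:641--674, 2019.

\bibitem{MaiaBaraldiKouri}
L.~F. Maia, R.~Baraldi, and D.~P. Kouri.
An inexact weighted proximal trust-region method. arXiv:2601.09024, 2026.

\bibitem{NocedalWright}
J.~Nocedal and S.~J. Wright.
\emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem{PatrinosBemporad}
P.~Patrinos and A.~Bemporad.
Proximal Newton methods for convex composite optimization.
In \emph{52nd IEEE Conference on Decision and Control}, 2013.

\bibitem{RieussecBastin}
J.~Rieussec and F.~Bastin.
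Structural conditions on trust-region radius updates. Part~I: first-order
convergence and complexity. arXiv:2606.30202, 2026.

\bibitem{ShultzSchnabelByrd}
G.~A. Shultz, R.~B. Schnabel, and R.~H. Byrd.
A family of trust-region-based algorithms for unconstrained minimization with
strong global convergence properties.
\emph{SIAM J. Numer. Anal.}, 22:47--67, 1985.

\bibitem{SolodovSvaiter}
M.~V. Solodov and B.~F. Svaiter.
A hybrid approximate extragradient-proximal point algorithm using the enlargement
of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.

\end{thebibliography}

\end{document}
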